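# Can the optimal error of an autoencoder be computed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoencoder passes data on a $k$-dimensional manifold $K\subseteq\mathbb R^n$ through a latent space $\mathbb R^k$ and tries to reconstruct them. For closed $K$, Kvalheim and Sontag showed that reconstruction can be accurate outside a set of small measure, but that the worst-case error is at least the reach of $K$. They also sharpened this bound, which raises the question of how far such sharpening can go. We show that, in the worst case, no computable bound gains more than a constant factor. For every $k\ge3$, no algorithm can distinguish smooth algebraic hypersurfaces in $\mathbb R^{k+1}$ whose optimal error is comparable to their reach from those whose optimal error is comparable to their diameter. The optimal error is computable for curves, but already noncomputable for surfaces. The proofs turn linking numbers in the latent space into solutions of Diophantine equations.

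## 1 Introduction

Data in $\mathbb R^n$ are often modeled as lying on a manifold $K$ of dimension $k<n$. An **autoencoder** consists of a continuous **encoder** $F\colon\mathbb R^n\to\mathbb R^k$ and a continuous **decoder** $G\colon\mathbb R^k\to\mathbb R^n$. The best worst-case performance available to such a pair is the **optimal error**
$$E(K):=\inf_{F,G}\ \max_{x\in K}\|G(F(x))-x\|.$$
By universal approximation, the infimum is the same over ReLU networks.

Let $K$ be smooth, compact and without boundary. Kvalheim and Sontag (2024) proved that the error can be made arbitrarily small outside a set of arbitrarily small measure. They also proved the first of the inequalities
$$r_K\le E(K)\le\operatorname{diam}K. \tag{1}$$
Here the **reach** $r_K$ is the largest $r$ such that every point at distance less than $r$ from $K$ has a unique nearest point in $K$. The second inequality comes from a constant decoder.

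A tiny dimple destroys the reach while hardly changing $E(K)$. For this reason they strengthened the lower bound to the **dewrinkled reach**, the supremum of $r_L-\max_{y\in L}\|T(y)-y\|$ over closed $k$-dimensional submanifolds $L$ and continuous maps $T\colon L\to K$. Could some further refinement always give the right order of magnitude?

Theorem 1 shows that no refinement that can be calculated does so. To give manifolds as input to algorithms, call $K$ **algebraic** if it is presented as the compact zero set of a polynomial map $\mathbb R^n\to\mathbb R^{n-k}$ with rational coefficients that has $0$ as a regular value. Fix a recursively enumerable, undecidable set $H\subseteq\mathbb N$, such as the halting set.

**Theorem 1.** *For each $k\ge3$ there are a constant $C$ and an algorithm with the following property. Given $N\in\mathbb N$ and a rational $\varepsilon>0$, the algorithm outputs a rational $\eta\in(0,\varepsilon)$ and a connected algebraic hypersurface $K\subseteq\mathbb R^{k+1}$ with $\operatorname{diam}K\le1$ and $r_K\ge\eta$, such that*
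$$E(K)\le C\eta\quad\text{if }N\in H,\qquad\qquad E(K)\ge1/C\quad\text{if }N\notin H.$$

Thus it is undecidable at which end of (1) the optimal error lies. For $k=3$ the input is a single polynomial in four variables.

Call a quantity $\lambda(K)$ **computable from below** if an algorithm, given $K$, lists rationals whose supremum is $\lambda(K)$.

**Corollary 1.** *Let $k\ge3$ and $\varepsilon>0$, and let $K$ range over connected algebraic hypersurfaces in $\mathbb R^{k+1}$ of diameter at most $1$.*

*(a) If $\lambda\le E$ is computable from below, then some $K$ has $\lambda(K)\le Cr_K\le\varepsilon$ although $E(K)\ge1/C$.*

*(b) If $\Lambda\ge E$ is computable, then some $K$ has $\Lambda(K)\ge1/(2C)$ although $E(K)\le\varepsilon$.*

*(c) There is no computable function $B$ such that every $K$ with $E(K)\le\varepsilon$ has a ReLU autoencoder with at most $B(K)$ neurons and maximal error less than $1/C$.*

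**Remark 1.** Part (a) applies to the dewrinkled reach. Any closed hypersurface $L$ can be made algebraic by a $C^2$-small diffeomorphism (Seifert, 1936), which lowers its reach arbitrarily little (Federer, 1959, Thm 4.19). The map $T$ can then be approximated by a semialgebraic one. Such pairs $(L,T)$ can be listed and evaluated (§A.1).

**Remark 2.** These are worst-case statements. A computable bound may still be excellent on particular manifolds. Nor is there a similar obstacle for the mean squared error. Its infimum is zero (Kvalheim and Sontag, 2024, Rem. 8), so a search through networks with rational weights eventually attains any positive target.

**Remark 3.** The corresponding exact question is decidable when $k=3$: an algorithm tests whether a finite complex embeds in $\mathbb R^3$ (Matoušek et al., 2018). Undecidability appears once a reconstruction error is tolerated.

We prove Theorem 1 and Corollary 1 in §2. Curves and surfaces are treated in §3. Earlier work and open questions are discussed in §4, and an appendix states the standard results that we use.

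## 2 Proof of Theorem 1

The plan is as follows. We rewrite a Diophantine equation as a system of constraints on pairs of integers (Lemma 2). Two topological facts (Lemmas 3 and 4) allow such constraints to be imposed on linking numbers. We then build a polyhedron $X$ that has a good autoencoder exactly when the system is solvable (Lemmas 5 and 6). Finally, we replace $X$ by a nearby algebraic hypersurface with controlled reach (Lemma 7).

For a continuous map $p\colon X\to\mathbb R^n$ on a compact metric space, put $E_k(p):=\inf\max_x\|G(F(x))-p(x)\|$, the infimum being over continuous $F\colon X\to\mathbb R^k$ and $G\colon\mathbb R^k\to\mathbb R^n$. We write $E_k(X)$ when $p$ is an inclusion. By the Tietze theorem, $E_k(K)=E(K)$.

Say that $K$ is **$\delta$-close** to $p$ if there are continuous maps $\varphi\colon X\to K$ and $\psi\colon K\to X$ with $\|\varphi-p\|<\delta$ and $\|p\circ\psi-\mathrm{id}\|<\delta$ everywhere. Let $\operatorname{rad}S$ be the radius of the smallest closed ball containing $S$.

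**Lemma 1.** *(a) $E_k(p)=\inf_F\sup_{w\in F(X)}\operatorname{rad}p(F^{-1}(w))$.*

*(b) If $K$ is $\delta$-close to $p$, then $|E_k(K)-E_k(p)|\le\delta$.*

*Proof.* In (a), the inequality $\ge$ is clear. Suppose that each $p(F^{-1}(w))$ lies in an open ball of radius $e$ about a point $g_w$. By compactness, $w$ has a neighborhood $U_w$ such that $p(F^{-1}(U_w))$ lies in the same ball. Averaging the $g_w$ with a partition of unity subordinate to the $U_w$ gives a decoder with error less than $e$. For (b), precompose encoders with $\varphi$ or $\psi$. ∎

A **loop system** has finitely many unknowns $(a_i,b_i)\in\mathbb Z^2$, subject to $a_1=b_2=1$ and to a list of constraints of three types:
$$\text{(A)}\ \ \sum_{i\in I}a_i=0,\qquad\text{(T)}\ \ a_ib_j=a_jb_i,\qquad\text{(B)}\ \ \sum_{i\in I}b_i=0.$$
Here $1\le|I|\le3$ and $i\ne j$. We require the following.

- The list has the type A constraints first, then type T, then type B.
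- Index $1$ occurs only in type A, and index $2$ only in type B.
- No index occurs in two constraints of type T.
- Every index is connected to $1$ or $2$ by a chain of constraints.

An index is **alive** from its first to its last occurrence in the list. The **width** is the largest number of indices alive at once.

**Lemma 2.** *There are a constant $M$ and an algorithm that converts each $N$ into a loop system of width at most $M$ that is solvable if and only if $N\in H$.*

*Proof.* There is a fixed integer polynomial $\Phi$ such that $N\in H$ exactly when $\Phi(N,x)=0$ has an integer solution (§A.1). Break its evaluation into additions, negations and multiplications. Store all values in $a$-coordinates, with $a_1$ as the constant $1$.

With auxiliary indices, type A constraints express vanishing, negation, copying and addition of $a$-coordinates. Type B constraints do the same for $b$-coordinates. To express $xy=z$, introduce four new indices and use copying to give their pairs the form
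$$(1,1),\quad(y,b),\qquad(x,1),\quad(z,b).$$
A type T constraint on the first two says that $b=y$. One on the last two then says that $xy=z$.

This part of the system does not depend on $N$. To set the first argument of $\Phi$ to $N$, call it $y_N$ and begin the list with the type A constraints
$$y_0=0,\qquad y_{j-1}+a_1+y_j'=0,\qquad y_j'+y_j=0\qquad(j=1,\dots,N),$$
in order of increasing $j$. Each new index is alive for at most two consecutive constraints, so the width is bounded. Finally, discard any part of the system that is not connected to $1$ or $2$, since it has the zero solution. ∎

The next lemma will produce the constant $1$. It is important that the degree is exactly $\pm1$, and not just odd.

**Lemma 3.** *Let $R=[-\frac12,\frac12]^k$. If $F\colon R\to\mathbb R^k$ and $g\colon\mathbb R^k\to\mathbb R^k$ are continuous and $\|g\circ F-\mathrm{id}\|<1/8$ on $R$, then $\deg(F,R,F(0))=\pm1$.*

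*Proof.* The product formula (§A.2) gives
$$1=\deg(g\circ F,R,0)=\sum_V\deg(F,R,V)\deg(g,V,0),$$
where $V$ runs over the bounded components of $\mathbb R^k\setminus F(\partial R)$. If a term is nonzero, then $V\subseteq F(R)$ and $V$ contains a zero $F(x)$ of $g$. Hence $\|x\|<1/8$. The image of the ball $\|x\|<1/8$ is connected and misses $F(\partial R)$, so $V$ is the component containing $F(0)$. There is therefore only one nonzero term, and its two integer factors are $\pm1$. ∎

Multiplication comes from an integer version of the singular Borromean rings lemma of Avvakumov et al. (2021). For maps of an oriented circle and an oriented $(k-2)$-sphere into $\mathbb R^k$ with disjoint images, the **linking number** $\operatorname{lk}$ is the degree of their normalized difference map into $S^{k-1}$.

**Lemma 4.** *Let $k\ge3$, and let $F$ map a $2$-torus $T$ and two $(k-2)$-spheres $P_1,P_2$ continuously into $\mathbb R^k$ with pairwise disjoint images. If $k=3$, assume that a path missing $F(T)$ joins $F(P_1)$ to $F(P_2)$. Then the two coordinate circles $\gamma,\gamma'$ of $T$ satisfy*
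$$\operatorname{lk}(F\gamma,FP_1)\operatorname{lk}(F\gamma',FP_2)=\operatorname{lk}(F\gamma',FP_1)\operatorname{lk}(F\gamma,FP_2).$$

*Proof.* Choose disjoint connected open neighborhoods $U_0,U_1,U_2$ of $F(T),F(P_1),F(P_2)$, with $U_0$ missing the path if $k=3$. Let $\omega_j$ be a closed form with compact support in $U_j$ that is Poincaré dual in $U_j$ to the corresponding cycle. The degrees of these forms are $k-2$, $2$ and $2$.

Write $\omega_j=d\theta_j$ on $\mathbb R^k$. Since $k>2$, we may take $\theta_1$ to have compact support. For $j=1,2$, the period of $\theta_j$ on a loop in $U_0$ is its linking number with $F(P_j)$, up to a fixed sign. Stokes' theorem for $\theta_0\wedge\theta_1\wedge\theta_2$ gives
$$\langle[\theta_1]\smile[\theta_2],F_*[T]\rangle=\pm\langle[\theta_0]\smile[\theta_2],F_*[P_1]\rangle\pm\langle[\theta_0]\smile[\theta_1],F_*[P_2]\rangle,$$
with the pairings taken in $U_0$, $U_1$ and $U_2$ respectively. Up to sign, the left side is the difference of the two products in the statement.

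If $k\ge4$, the right side vanishes because $H^1(P_j)=0$. If $k=3$, then $\theta_0$ is a function that is locally constant off the support of $\omega_0$. It takes the same value on $U_1$ and $U_2$ because of the path. Subtracting that value from $\theta_0$ makes the right side vanish. ∎

We next construct $X$ from a loop system of width at most $M$. It consists of a thin column, which carries the system, and an essentially fixed body. From now on $C$ denotes constants that depend only on $k$.

Use coordinates $(z,u,s)\in\mathbb R^2\times\mathbb R\times\mathbb R^{k-2}$, and let $t$ be the first coordinate of $s$. A real number $t$ also denotes the point $(t,0,\dots,0)\in\mathbb R^{k-2}$. The **axis** is the set of points $(0,0,t)$.

**The pieces.** In $(z,u)$-space, fix $M+2$ squares $\Delta_\nu=[3\nu,3\nu+1]\times[0,1]\times\{0\}$, $\nu\ge1$, called **slots**. For each set of one, two or three slots, choose a polygonal disc $\Omega\subseteq\{z_1\ge1\}$ in the plane $u=0$ that contains these slots in its interior and misses the others.

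- The **sum piece** is $\partial(\Omega\times[0,1])$ with the interiors of the chosen slots removed.
- For two slots there is also a **torus piece**. Take an unknotted polyhedral torus inside the ball $\Omega\times[-1,1]$, with one disc on each side spanning a coordinate circle. By an isotopy of the ball, arrange that the first disc contains a planar neighborhood of one slot in its interior, and the second disc does so for the other slot. Remove the interiors of the two slots.

So a torus piece is a torus with two annuli that join its coordinate circles to the slot boundaries. Every piece meets the slots only in the boundaries of its own slots, and lies in $\{u=0\}$ near them. We fix these finitely many pieces once and for all, with rational vertices.

**The column.** Let $\eta=1/m$, where $m$ is a large integer exceeding the number of constraints. Give the constraints strictly increasing levels $t\in\eta\mathbb Z$, with type A in $[-3,-2]$, type T in $[-1,1]$, and type B in $[2,3]$.

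Let $J_i$ be the smallest interval containing the levels at which index $i$ occurs, together with $-4$ if $i=1$ and $4$ if $i=2$. No point lies in more than $M+2$ of these intervals. We can therefore assign slots $\nu(i)$ greedily so that indices with intersecting intervals get different slots. Put $c_i=\eta\,\partial\Delta_{\nu(i)}$, oriented counterclockwise.

The column $\Gamma$ is the union of the cylinders $c_i\times J_i$ and one piece for each constraint. That piece uses the slots of the constraint's indices, is scaled by $\eta$, and is placed at the constraint's level. It is a torus piece for type T and a sum piece otherwise. The column lies within $C\eta$ of the axis, and we take $m$ so large that this is less than $1/2$.

**The body.** Let $d(t)=\operatorname{dist}(t,[2,3])$. Let $\Pi$ be the boundary of the pyramid $\{(v,s):0\le v\le6-\|s\|_\infty\}$. Define
$$\begin{aligned}
P_1&=\{(0,\,d(t)+v,\,s):(v,s)\in\Pi\},\\
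R_1&=\{(z,\,d(t),\,s):\|z\|_\infty\le\tfrac12,\ \|s-(-4)\|_\infty\le\tfrac12\},\\
\Sigma_1&=\partial([-1,1]^2\times[0,6])\times\{-4\}.
\end{aligned}$$
The $(k-2)$-sphere $P_1$ meets the $2$-sphere $\Sigma_1$ only at the center of the face $u=6$. There the two spheres cross transversally inside the flat $k$-cell $R_1$. The part of $P_1$ with $v=0$ is its **base**. The base contains the part of the axis with $2\le t\le3$.

Let $P_2,R_2,\Sigma_2$ be the images of these sets under $(u,t)\mapsto(-u,-t)$. Obtain a disc $S_j$ from $\Sigma_j$ by removing the open square bounded by $c_j$ from the face $u=0$. Let $\beta$ be the segment $z=0$, $s=5$ that joins the bases of $P_1$ and $P_2$. Finally, put
$$X_0=\beta\cup\bigcup_{j=1,2}(P_j\cup R_j\cup S_j),\qquad X=X_0\cup\Gamma.$$
The body $X_0$ meets the column exactly in $\partial S_1\cup\partial S_2$, and $X$ is connected.

**Lemma 5.** *If the loop system is solvable, then $E_k(X)\le C\eta$.*

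*Proof.* We construct an encoder $F=(f,s)$ with $f\colon X\to\mathbb R^2$. Put
$$w_1=(2,0),\quad w_2=(-2,0),\quad D_j=w_j+[-1,1]^2,\quad W=[-4,4]^2\setminus\operatorname{int}(D_1\cup D_2).$$

**Step 1 (the body).** Set $f=(1+v)w_j$ on $P_j$ and $f=w_j+z$ on $R_j$. Extend $f$ from $S_j\cap R_j$ to a homeomorphism $S_j\to D_j$. Map $\beta$ homeomorphically to the segment from $w_1$ to $w_2$. Then $F$ is injective on $X_0$. Points of $P_j$ off the base with $\|s\|_\infty\le4$ have $v\ge2$, so $f$ sends them outside $[-4,4]^2$.

**Step 2 (the cylinders).** The group $\pi_1(W)$ is free on two generators represented by the loops $f|_{\partial S_1}$ and $f|_{\partial S_2}$. Take a solution of the system. We may assume $b_1=a_2=0$, since these unknowns occur in no constraint.

For each $i$, choose a word with exponent sums $(a_i,b_i)$, using the generators themselves for $i=1,2$. The two vectors in a type T constraint are integer multiples of one integer vector, so we can choose their words to be powers of one word. Map $c_i\times J_i$ into $W$, independently of $t$, by a loop representing the chosen word. For $i=1,2$, use the loop from Step 1.

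**Step 3 (the pieces).** The map extends over each torus piece with values in $W$, because its two words commute. The space $W\cup D_2$ is homotopy equivalent to a circle, in which $f|_{c_i}$ has degree $a_i$. Hence $f$ extends over each type A piece with values in $W\cup D_2$. Likewise it extends over each type B piece with values in $W\cup D_1$.

**Step 4 (the fibers).** A point of $X_0\setminus\Gamma$ can share its code with a point of $\Gamma$ only if it lies on the base of $P_2$ at a type A level, or on the base of $P_1$ at a type B level. Such points lie on the axis. So every fiber with more than one point has a single value of $s$ and lies within $C\eta$ of the axis. Apply Lemma 1(a). ∎

**Lemma 6.** *If $E_k(X)<1/8$, then the loop system is solvable.*

*Proof.* Take $F,G$ with error less than $1/8$. Points at distance at least $1/4$ then have different codes.

**Step 1 (the unknowns).** We have $u+t\ge2$ on $P_1$, while $u+t\le3/2$ on $\Gamma\cap\{t\le1\}$. These sets are more than $1/4$ apart, so their images are disjoint. The same holds for $P_2$ and $\Gamma\cap\{t\ge-1\}$, and for $P_1$ and $P_2$. For $t\in J_i$, define
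$$a_i=\operatorname{lk}(F(c_i\times\{t\}),FP_1)\quad(t\le1),\qquad b_i=\operatorname{lk}(F(c_i\times\{t\}),FP_2)\quad(t\ge-1).$$
The cylinders show that these integers do not depend on $t$. If no admissible $t$ exists, the unknown occurs in no constraint and we set it to zero.

**Step 2 (the constraints).** A type A piece is a null-homology of the sum of its boundary circles, and its image misses $F(P_1)$. So the type A constraints hold, and similarly those of type B. The type T constraints follow from Lemma 4, with $F(\beta)$ as the path.

**Step 3 (the constants).** Up to sign, $a_1$ is the degree at $0$ of the map
$$S_1\times P_1\to\mathbb R^k,\qquad(x,x')\mapsto F(x)-F(x').$$
At a zero we have $\|x-x'\|<1/4$. This forces $x$ to lie on the face $u=6$ with $\|z\|<1/4$, and $x'$ to lie on the base with $\|s-(-4)\|<1/4$.

Identify $R_1$ with the cube $R$ of Lemma 3 by dropping $u$ and recentering $s$. By excision, the degree is that of $(z,s)\mapsto F(z,0)-F(0,s)$ on $R$. Consider the homotopy
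$$F(z,-\tau s)-F(0,(1-\tau)s),\qquad0\le\tau\le1.$$
It has no zero on $\partial R$, since its two arguments differ by $(z,-s)$. Thus $a_1=\pm\deg(F,R,F(0))$. Lemma 3 applies, with $g$ equal to $G$ followed by the same coordinate projection and recentering. It gives $a_1=\pm1$. Similarly $b_2=\pm1$. Changing the signs of all the $a_i$ or all the $b_i$, if necessary, yields a solution. ∎

It remains to pass to a hypersurface. We smooth the boundary of a regular neighborhood by a local rule, which keeps the reach under control.

**Lemma 7.** *Let $\mathcal T$ be a $\mathbb Z^n$-periodic linear triangulation of $\mathbb R^n$. There is a constant $C_0$ with the following property. Let $Y$ be a finite connected subcomplex with connected complement, and suppose that $(Y+\xi)\cap Y=\varnothing$ for some arbitrarily small vectors $\xi$. Then some connected algebraic hypersurface of reach at least $1/C_0$ is $C_0$-close to $Y$.*

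*Proof.* **Step 1 (a collar).** Subdivide barycentrically, so that any simplex whose vertices lie in $Y$ belongs to $Y$. Let $h$ be affine on simplices, with value $-1$ at the vertices of $Y$ and $1$ at all other vertices. Then $h^{-1}(-1)=Y$.

Each $x$ with $|h(x)|<1$ lies on a unique segment $[x_-,x_+]$ joining the negative and positive faces of its simplex. These segments identify $\{|h|<1\}$ with $h^{-1}(0)\times(-1,1)$. The vector field $V(x)=x_+-x_-$ is continuous there, and $dh(V)=2$ almost everywhere.

**Step 2 (smoothing).** Up to translation there are only finitely many simplices with signed vertices. So $h$ is Lipschitz, and $V$ is bounded and Lipschitz on each simplex within $\{|h|\le3/4\}$, with bounds depending only on $\mathcal T$. Mollifying $h$ at a small radius depending only on $\mathcal T$ therefore gives a smooth function $q$ with
$$|q-h|<\tfrac14,\qquad dq(V)>1\ \text{ on }\{|h|\le\tfrac12\},\qquad\|D^2q\|<C_1, \tag{2}$$
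where $C_1$ depends only on $\mathcal T$.

Choose an integer $\rho$ such that $\{h<1\}$ lies in the ball $\|x\|\le\rho$. Approximate $q$ in $C^2$ on $\|x\|\le3\rho$ by a rational polynomial, and add a sufficiently high power of $\|x\|^2/(4\rho^2)$. The resulting polynomial, still called $q$, satisfies (2) on $\|x\|\le\rho$ and is positive elsewhere.

**Step 3 (the hypersurface).** By (2), $K=q^{-1}(0)$ lies in $\{|h|<1/4\}$ and meets each segment exactly once. On $K$ we have $\|\nabla q\|\ge1/\sup\|V\|$. Taylor's theorem gives
$$\operatorname{dist}(x'-x,T_xK)\le\tfrac12C_1\sup\|V\|\,\|x'-x\|^2\qquad(x,x'\in K).$$
Federer's criterion (§A.2) now bounds the reach from below.

The open sets $\{h<1\}$ and $\{h>-1\}$ cover $\mathbb R^n$. Both are connected, because the first deformation retracts to $Y$ and the second is its complement. By Mayer–Vietoris their intersection is connected. It is homeomorphic to $K\times(-1,1)$, so $K$ is connected.

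Finally, put $\psi(x)=x_-$ for $x\in K$. Fix a sufficiently small $\xi$ as in the hypothesis. For $y\in Y$ we have $|h(y+\xi)|<1$, and we let $\varphi(y)$ be the point of $K$ on the segment through $y+\xi$. Both maps are continuous and move points by at most $\|\xi\|$ plus the mesh of $\mathcal T$. ∎

The ingredients are now in place.

*Proof of Theorem 1.* Build $X$ from the system given by Lemma 2. We check that Lemma 7 applies to $Y=mX$.

The set $mX$ is a union of polytopes defined by inequalities $\ell(x)\le j$, where $j\in\mathbb Z$ and $\ell$ belongs to a finite set of integer linear forms independent of $N$ and $m$. Include the coordinate forms in this set. The hyperplanes $\ell(x)\in\mathbb Z$ define a periodic cell complex, and its barycentric subdivision serves as $\mathcal T$.

The complement of $X$ is connected, because $X$ consists of two disjoint convex $k$-cells and a polyhedron of codimension at least two.

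Near each of its points, $X$ lies in a hyperplane:

- near $R_1$ or $R_2$, in $u+t=\pm2$;
- near the other points of $P_1\cup P_2\cup\beta$, in $z_1=0$;
- near the cylinders, in $u=0$;
- near all remaining points, in $t=\text{const}$.

All these hyperplanes are transverse to $(1,\dots,1)$. By compactness, every sufficiently small nonzero translation in that direction moves $X$ off itself.

Applying Lemma 7 and scaling back, we obtain a connected algebraic hypersurface $K$ that is $C\eta$-close to $X$ and has $r_K\ge\eta/C$ and $\operatorname{diam}K\le C$. Such a $K$ can be found by search. Indeed, $\varphi$ and $\psi$ can be taken semialgebraic over $\mathbb Q$, and all the required properties of $(K,\varphi,\psi)$ are then decidable (§A.1).

By Lemmas 1(b), 5 and 6, we have $E(K)\le C\eta$ if $N\in H$, and $E(K)\ge1/8-C\eta$ otherwise. Take $m$ large, shrink $K$ by a fixed rational factor, and rename the resulting lower bound on the reach as $\eta$. ∎

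*Proof of Corollary 1.* We may take $C\ge1$ rational. Run the algorithm of Theorem 1 so that its outputs $\eta_N,K_N$ satisfy $C^2\eta_N\le\varepsilon$.

(a) The reach is computable (§A.1), so we may replace $\lambda$ by $\max(\lambda,r_K)$. The set of $N$ with $\lambda(K_N)>C\eta_N$ is recursively enumerable and disjoint from $H$. Since $H$ is undecidable, this set omits some $N\notin H$. For that $N$ we have $E(K_N)\ge1/C$ and
$$\lambda(K_N)\le C\eta_N\le Cr_{K_N}\le C\lambda(K_N)\le C^2\eta_N\le\varepsilon.$$

(b) Otherwise, approximating $\Lambda(K_N)$ would decide $H$.

(c) For a given number of neurons, the existence of real weights with maximal error less than $1/C$ is a first-order statement over the reals. Given $B$, deciding this statement for $K_N$ would decide $H$. ∎

## 3 The optimal error is computable only for curves

The encoder in Lemma 5 uses a third latent coordinate to keep the three types of constraint apart. One might therefore hope that $E(K)$ is computable when $k\le2$. This hope fails for surfaces.

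**Theorem 2.** *There is an algorithm that computes $E(K)$ to any prescribed accuracy for algebraic curves $K\subseteq\mathbb R^n$. There is no such algorithm for connected algebraic surfaces $K\subseteq\mathbb R^n$. In both statements $n$ is part of the input.*

A **drawing problem** consists of a finite complex $Z$ of dimension at most two and a list of **forbidden** pairs of disjoint subcomplexes. A solution is a continuous map $Z\to\mathbb R^2$ under which every forbidden pair has disjoint images. Call $Z$ **thin** if it is obtained from a connected graph by attaching discs, each at finitely many of its boundary points. Thin complexes can be thickened to surfaces.

**Lemma 8.** *Solvability of drawing problems on thin complexes is undecidable.*

*Proof.* **Step 1 (general complexes).** Given a loop system, take disjoint circles $c_i$ and attach an abstract copy of the appropriate piece for each constraint. Fill $c_1$ and $c_2$ with unit squares $R_1,R_2$. Triangulate so that the squares have mesh less than $1/16$ and their centers $p_1,p_2$ are vertices. Forbid the following pairs:

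- any two disjoint simplices of the same $R_j$;
- $p_1$ and any simplex of a circle or of a piece of type A or T;
- $p_2$ and any simplex of a circle or of a piece of type B or T.

A solution of the system gives a drawing as in Lemma 5, with $(R_j,p_j)$ mapped homeomorphically to $(D_j,w_j)$.

Conversely, given a drawing $f$, let $a_i,b_i$ be the winding numbers of $f(c_i)$ about $f(p_1),f(p_2)$. The sum pieces give the constraints of types A and B. The type T constraints hold because the cup product of the two winding classes lies in $H^2(\mathbb R^2\setminus\{f(p_1),f(p_2)\})=0$. The fibers of $f|_{R_j}$ have diameter less than $1/8$, so Lemmas 1(a) and 3 give $a_1,b_2\in\{\pm1\}$. Adjusting signs, we get a solution of the system. By Lemma 2, solvability of these drawing problems is undecidable.

**Step 2 (cutting).** Let $Z$ be a complex from Step 1. Form $Z'$ from its $1$-skeleton by attaching a new copy of each triangle at its three vertices only. For a simplex $\sigma$ of $Z$, let $\Theta_\sigma$ be its preimage under the natural map $Z'\to Z$. In particular, $\Theta_e$ consists of the edge $e$ and its copies.

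Forbid $(\Theta_\sigma,\Theta_\tau)$ whenever $(\sigma,\tau)$ was forbidden. Add a vertex $o$ and forbid each pair $(o,\Theta_\sigma)$. For every edge $e$ and vertex $v\notin e$ of $Z$, add an arc $\Lambda_{e,v}$ from $o$ to $v$, and forbid $(\Lambda_{e,v},\Theta_e)$. The resulting complex is thin. We show that the two problems are equivalent.

**Step 3 (from $Z$ to $Z'$).** In an open subset of the plane, a path with distinct endpoints is homotopic, relative to its endpoints, to a simple polygonal arc. To see this, put it in general position and push its self-crossings off one end.

Apply this to each edge of a solution for $Z$, within a small neighborhood of its image, and absorb the homotopies into the adjacent triangles. We obtain a solution in which each edge is a simple arc that avoids the images of the other vertices. Draw each copy in the same way as its original, and put $o$ outside the image. A simple arc does not separate the plane, so every $\Lambda_{e,v}$ can be drawn.

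**Step 4 (from $Z'$ to $Z$).** Regard a solution $f$ for $Z'$ as a map into $S^2$. Let $\widehat\Theta_e$ be the union of $f(\Theta_e)$ and all components of its complement except the one containing $f(o)$. This is a compact connected set with connected complement.

Suppose that $(\sigma,\tau)$ is forbidden and $e\subseteq\sigma$. The set $f(\Theta_\tau\cup\Lambda_{e,v})$, for a vertex $v$ of $\tau$, is connected, contains $f(o)$ and misses $f(\Theta_e)$. Hence $f(\Theta_\tau)$ misses $\widehat\Theta_e$.

If also $e'\subseteq\tau$, then the connected set $\widehat\Theta_e$ misses $f(\Theta_{e'})$. By symmetry it contains points outside $\widehat\Theta_{e'}$, so it is disjoint from $\widehat\Theta_{e'}$. Therefore the compact sets
$$M_\sigma=f(\Theta_\sigma)\cup\bigcup_{e\subseteq\sigma}\widehat\Theta_e$$
avoid $f(o)$ and are disjoint for forbidden pairs.

Each $\widehat\Theta_e$ has arbitrarily small simply connected neighborhoods (§A.2). In such a neighborhood, all copies of $e$ are homotopic to $e$ relative to their endpoints. Attaching these homotopies to the triangles gives a map $Z\to S^2\setminus\{f(o)\}\cong\mathbb R^2$ that sends each $\sigma$ arbitrarily near $M_\sigma$. This is a solution for $Z$. ∎

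To express forbidden pairs through Euclidean error, we add sheets that any good encoder must lay over the whole drawing.

*Proof of Theorem 2.* **Step 1 (curves).** Divide the curve into arcs of diameter less than $\delta$. Given real values at the vertices and $w\in\mathbb R$, let $V_w$ be the set of endpoints of those arcs whose endpoint values bracket $w$. The number $\max_w\operatorname{rad}V_w$ depends only on the weak ordering of the values, so its minimum $e$ is computable.

Monotone interpolation along the arcs and Lemma 1(a) give $E(K)\le e+\delta$. Conversely, for any encoder, each arc that brackets $w$ meets the fiber over $w$. Hence $e\le E(K)+\delta$.

**Step 2 (vectors).** Take a drawing problem on a thin complex $Z$, with forbidden pairs $(B_j,B_j')$ for $j=1,\dots,r$, where we may assume $r\ge2$. Attach an extra edge with a free end $o'$. Triangulate so that each $B_j$ and $B_j'$ is a full subcomplex. In barycentric coordinates $x_v$, put
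$$\phi_j(x)=\Big(1-4\sum_{v\notin B_j}x_v\Big)_+,$$
and define $\phi_j'$ in the same way. Let $\kappa\colon Z\to Z$ have barycentric coordinates proportional to $(x_v-\frac14)_+$. It sends $\{\phi_j>0\}$ into $B_j$ and $\{\phi'_j>0\}$ into $B_j'$.

In $\mathbb R^{2r+1}$, with orthonormal basis $e_0,e_j,e_j'$, define
$$h(x)=e_0-\sum_j\big(\phi_j(x)e_j+\phi_j'(x)e_j'\big),\qquad\mathcal V=\{e_j,\ e_j',\ e_j+e_j'-2e_0:1\le j\le r\}.$$
A hat will denote normalization to unit length.

**Step 3 (sheets).** Draw the complete graph on five vertices in the plane with a single crossing, at the origin, between edges $\ell$ and $\ell'$. Arrange that it meets $[-6,6]^2$ exactly in the coordinate axes. Take the drawing so large that points on disjoint edges are at distance at least $2$, unless both lie in this square.

Replace $\ell'$ by one copy for each $v\in\mathcal V$, all with the same endpoints. Enlarge the middle segment of each copy to its own copy $R_v$ of $[-6,6]^2$. Attach $Z$ by identifying $o'$ with the point of $\ell$ at the origin. This gives a thin complex $X$ and a map $\pi\colon X\to\mathbb R^2$ with $\pi(Z)=0$.

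Define $p=(\pi,p')\colon X\to\mathbb R^2\times\mathbb R^{2r+1}$ as follows. Put $p'=\widehat h$ on $Z$, $p'=\widehat v$ on $R_v$, and $p'=e_0$ on the nine edges other than $\ell'$. Interpolate linearly along the remaining arcs.

**Step 4 (solvable problems).** Let $f$ be a solution. Encode $X\setminus Z$ by $\pi$. Encode $Z$ by $f\circ\kappa$, translated so that $o'$ goes to $0$ and shrunk to be arbitrarily small. Then $\pi$ is nearly constant on each fiber.

On the part of a given fiber that lies in $Z$, at least one of $\phi_j,\phi_j'$ vanishes identically for each $j$. Choose a vector $g$ whose $e_0$-coordinate is $1$. For each $j$, give it coordinate $3$ in the direction belonging to a vanishing function, and $1/(2r)$ in the other direction.

The inner product of $g$ with $e_0$, with each $v\in\mathcal V$, and with each $h(x)$ in the fiber is at least $1/(2r)$. After normalization, these products are at least some $\gamma>0$ that is computable from $r$. Thus $p'$ maps the fiber into the ball of radius $\sqrt{1-\gamma^2}$ about $\gamma\widehat g$. By Lemma 1(a),
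$$E_2(p)\le\sqrt{1-\gamma^2}.$$

**Step 5 (unsolvable problems).** Suppose that $\|G\circ F-p\|<1$. We show that $F|_Z$ is a solution. Points whose $\pi$-images are at least $2$ apart have different codes.

Fix $v\in\mathcal V$ and apply the van Kampen–Flores theorem (§A.2) to the complete graph that passes through $R_v$. It gives $x\in\ell$ and $y\in R_v$, on perpendicular axes, with $F(x)=F(y)$. Both $\pi(x)$ and $0$ are at distance less than $2$ from $\pi(y)$.

Let $R\subseteq R_v$ be the square of side $8$ centered at $y$. Lemma 3, rescaled, gives $\deg(F,R,F(y))=\pm1$. The union of $Z$ with the segment of $\ell$ from $o'$ to $x$ is connected, and its $\pi$-image is more than $2$ from $\pi(\partial R)$. So $F(Z)$ lies in the same component of $\mathbb R^2\setminus F(\partial R)$ as $F(y)$. Hence $F(Z)\subseteq F(R_v)$ for every $v$.

Now suppose that $x\in B_j$ and $x'\in B_j'$ have the same code. The $p'$-image of their fiber contains $\widehat h(x)$, $\widehat h(x')$ and every $\widehat v$. The vector
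$$h(x)+h(x')+(e_j+e_j'-2e_0)$$
is a nonpositive combination of the $e_i,e_i'$ with $i\ge1$. So $0$ is in the convex hull of these unit vectors. Their correspondingly weighted mean squared distance from any point $g$ is $1+\|g\|^2$, so they lie in no open unit ball. This is a contradiction. Thus $E_2(p)\ge1$ when the drawing problem is unsolvable.

**Step 6 (surfaces).** Thickening the graph of $X$ with discs and untwisted bands shows that $X$ is a retract of a compact connected orientable surface. It is therefore a retract of the double of that surface. Compose the retraction with $p$ and approximate by an embedding into $\mathbb R^{2r+3}$ with algebraic image (§A.2).

For each rational $\delta>0$, this gives a connected algebraic surface that is $\delta$-close to $p$. As in §2, one can be found by search. By Lemma 1(b) and Steps 4 and 5, computing its optimal error for small $\delta$ would decide the drawing problem. This contradicts Lemma 8. ∎

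## 4 Discussion

Theorem 1 shows that, for $k\ge3$, the two bounds in (1) are the best computable ones in the worst case, up to constants. Together with Theorem 2, it shows that the optimal error of $k$-dimensional algebraic manifolds is computable if and only if $k=1$.

The quantity $E(K)$ is the manifold width of DeVore et al. (1989). Topological obstructions to autoencoding were pointed out by Batson et al. (2021) and quantified by Kvalheim and Sontag (2024). Their sequel (2025) adds a Borsuk–Ulam bound for smaller latent spaces and uses the reach bound in the case studied here. We know of no earlier undecidability result for $E(K)$.

The closest results concern embeddings of complexes. Matoušek et al. (2011) derived undecidability of embeddability in $\mathbb R^d$, $d\ge5$, from the unrecognizability of spheres. Skopenkov and Tancer (2019) proved NP-hardness for almost embeddings in certain dimensions $d\ge4$. Our use of tori to constrain linking numbers comes from these papers, from Freedman et al. (1994), and from Avvakumov et al. (2021). In low dimensions the analogous problems are decidable: embeddability in $\mathbb R^3$ (Matoušek et al., 2018), and drawing problems for graphs, which lie in NP (Schaefer et al., 2003). Lemma 8 shows that attaching discs to the graph makes the latter undecidable.

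Hilbert's tenth problem was applied to extension problems by Čadek et al. (2014). Filakovský et al. (2020) applied it to embeddability, and Skopenkov (2020) describes a gap in that argument. Encoding multiplication by commuting words and their exponent sums is an idea of Büchi and Senger (1988), developed for groups by Ciobanu and Garreta (2022). Deducing noncomputable size bounds from undecidability, as in Corollary 1(c), follows Nabutovsky (1995). What is new here is the mechanism by which a reconstruction tolerance imposes the two exponent-sum constraints separately, and its realization on hypersurfaces with a gap from reach to diameter.

Several questions remain open. Our gap for surfaces is small, so $E(K)$ might be approximable within a constant factor when $k=2$. We do not know whether it is computable for surfaces in $\mathbb R^3$. The hypersurfaces in Theorem 1 also have complicated topology, and it would be interesting to know whether spheres suffice.

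## A Appendix: Standard results used in the proofs

### A.1 Logic and real algebraic geometry

The **Davis–Putnam–Robinson–Matiyasevich theorem** states that every recursively enumerable subset of $\mathbb N$ has the form $\{N:\Phi(N,x)=0\text{ for some }x\in\mathbb Z^d\}$ for an integer polynomial $\Phi$ (Matiyasevich, 1993).

By **Tarski's theorem**, first-order statements about the ordered field $\mathbb R$ with rational coefficients are decidable. In particular, the reach of an algebraic manifold is computable. Connectedness of a semialgebraic set defined over $\mathbb Q$ is decidable, and a compact such set has a computable semialgebraic triangulation defined over $\mathbb Q$ (Basu et al., 2006). By simplicial approximation, continuous maps between such compact sets are uniform limits of continuous semialgebraic maps defined over $\mathbb Q$.

### A.2 Topology and geometry

**Product formula** (Deimling, 1985, Thm 5.1). Let $R\subseteq\mathbb R^k$ be a cube, and let $F\colon R\to\mathbb R^k$ and $g\colon\mathbb R^k\to\mathbb R^k$ be continuous with $0\notin g(F(\partial R))$. Then $\deg(g\circ F,R,0)=\sum_V\deg(F,R,V)\deg(g,V,0)$. The sum runs over the bounded components $V$ of $\mathbb R^k\setminus F(\partial R)$, and $\deg(F,R,V)$ is the degree at any point of $V$.

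**Federer's criterion** (Federer, 1959, Thm 4.18). A closed submanifold has reach at least $r$ if and only if $\operatorname{dist}(x'-x,T_xK)\le\|x'-x\|^2/(2r)$ for all $x,x'\in K$.

**Van Kampen–Flores theorem** (Matoušek, 2003, §5.1). Under any continuous map of the complete graph on five vertices into the plane, some two disjoint edges have intersecting images.

**Plane continua.** A nonempty compact connected proper subset of $S^2$ with connected complement has arbitrarily small open disc neighborhoods. Unless the set is a point, this follows by applying the Riemann mapping theorem to its complement.

**Surfaces.** For $n\ge6$, a continuous map of a closed surface into $\mathbb R^n$ is a uniform limit of smooth embeddings, and any two embeddings differ by a compactly supported ambient isotopy (Hirsch, 1976). A connected orientable embedded surface is therefore the regular zero set of a smooth map $\mathbb R^n\to\mathbb R^{n-2}$ whose first component is positive outside a ball, since this holds for surfaces in $\mathbb R^3\subseteq\mathbb R^n$. Polynomial approximation as in Step 2 of Lemma 7, a method due to Seifert (1936), then makes the surface algebraic by an arbitrarily small isotopy.
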